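# Separate Regression Adjustment with Arbitrarily Many Treatment Levels Under Monotone Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate regression adjustment with $G$ treatment levels and $K$ covariates estimates $G(K+1)$ coefficients from $N$ observations. We ask what these coefficients cost when each unit's bounded outcome is monotone in the treatment, as in contingent valuation. For weighted sums of potential outcome means, we show that the minimax cost of unbiased estimation, added to the variance of the $\sqrt N$-scaled estimator, is of order $\min\{G\eta,\eta^{2/3}\}$, where $\eta=(K+1)/N$. The efficiency of separate regressions is therefore attainable for any number of levels if and only if $K/N\to0$. Without monotonicity, the condition is $G(K+1)/N\to0$. Our estimator makes each unit's fitted response curve monotone before using it for adjustment. It has no tuning parameter, and its finite-sample guarantee requires neither a correct model nor conditions on leverage. We apply the results to the lower bound on mean willingness to pay.

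## 1 Introduction

Many experiments randomize an ordered treatment, such as a price, a dose, or a subsidy, over a large number of levels. The parameter of interest is often a weighted sum of the potential outcome (PO) means. In a contingent valuation study, for example, each respondent accepts or rejects a random bid, and the area under the demand curve bounds mean willingness to pay (WTP) from below.

Negi and Wooldridge (2020), NW hereafter, show that running a separate linear regression at each level is asymptotically at least as efficient as using subsample means or a pooled regression. They suggest pooled methods when there are too few degrees of freedom for separate slopes. This count of degrees of freedom ignores a feature of their own application: a respondent who accepts a bid would accept any lower bid.

In this paper we ask how many degrees of freedom separate slopes really use when responses are monotone in this way. The answer is of order
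$$(K+1)\cdot\min\big\{G,\ [N/(K+1)]^{1/3}\big\}.$$
Beyond a cube-root threshold, additional treatment levels cost nothing more. This remains true when most levels receive one observation or none, so that the separate regressions cannot be run.

We establish three results. First, we construct an exactly unbiased estimator whose variance exceeds the asymptotic variance of separate regression adjustment (RA) by at most the stated cost. It uses the isotonic fit of Ayer et al. (1955), which is customarily applied to the $G$ estimated means. We apply it to each respondent's $G$ fitted values. Second, we give one estimator of the whole vector of PO means that achieves separate RA efficiency for all weighted sums at once, with a slower remainder. Third, we show that no estimator can improve the order of the cost in the first result.

**Related Literature:** The efficiency of separate RA goes back to Lin (2013) for two levels and is extended to a fixed number of levels by NW and Zhao and Ding (2023). With two levels, Lei and Ding (2021), Lu, Yang and Wang (2023), and Zhao et al. (2024) allow $K$ to grow, the last two up to $K=o(N)$ and beyond. We take the leave-one-out principle from Wu and Gagnon-Bartsch (2018), and the hat matrix with its diagonal removed from Zhao et al. (2024). Using this linear construction level by level costs order $G\eta$. Cohen and Fogarty (2024) obtain nonlinear adjustments that dominate linear RA by adding a calibration regression, in a fixed-dimensional setting.

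The closest finite-sample theory is that of Mou, Wainwright and Bartlett (2022), who allow general treatment spaces and derive upper and lower bounds for linear functionals. Their oracle inequality uses a small-ball condition and multiplies the approximation error of the working model by a constant. It therefore does not deliver the separate RA variance when the linear model is wrong.

Monotone treatment response is due to Manski (1997). Chernozhukov, Fernández-Val and Galichon (2009) show that monotonizing an estimate of a monotone function reduces its error, and the exponent $2/3$ is familiar from isotonic regression (Zhang, 2002). Here the linear projection being estimated need not be monotone, and the covariates are unrestricted in number and shape. For binary outcomes our data are current status data. Van der Laan and Robins (1998) and Lewbel, McFadden and Linton (2011) give first-order theory with covariates for such data, and Pitman and Torgovitsky (2026) study inference on WTP bounds with a finite grid of prices. To our knowledge, the cost of separate slopes under monotone response has not been studied.

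Section 2 sets out the framework and Section 3 defines the estimators. Section 4 bounds their variances, and Section 5 gives the lower bound. Section 6 turns to WTP, and Section 7 concludes. All proofs are in Appendix A.

## 2 Potential Outcomes Framework and Assumptions

Let $y=(Y(1),\dots,Y(G))'$ collect the potential outcomes, with $G\ge2$ and mean $\mu$. Let $X$ be a vector of $K\geq0$ covariates with finite second moments. A unit is assigned level $D$, and we observe $(X,D,Y)$ with $Y=Y(D)$. Write $W_g=1\{D=g\}$, $p=K+1\le N$, and $\eta=p/N$.

**Assumption 1 (Random Assignment and Sampling).** *The vectors $(X_i,D_i,y_i)$, $i=1,\dots,N$, are i.i.d. The level $D$ is independent of $(X,y)$, and the probabilities $\rho_g=\mathbb P(D=g)>0$ are known.*

**Assumption 2 (Monotone Response).** *With probability one, $y$ belongs to*
$$\mathcal C=\{c\in\mathbb R^G:\ 1\ge c_1\ge\dots\ge c_G\ge0\}.$$

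Outcomes may be binary or fractional. It would suffice that $Y(g)\in[0,1]$ be stochastically decreasing in $g$ given $X$, because a quantile coupling then produces the same observable distribution under Assumption 2.

The target is $\tau=a'\mu$ for a known $a\neq0$. Define
$$v_g=a_g/\rho_g,\qquad A=\max_g|v_g| .$$
Our results are most informative when $A$ stays bounded, so that the target is spread over the levels no more narrowly than the design.

We equip $\mathbb R^G$ with the inner product $\langle b,c\rangle=\sum_g\rho_gb_gc_g$ and its norm $\|\cdot\|$. Define the linear map $T$ by $(Tc)_g=v_gc_g-a'c$. Then
$$\|Tc\|^2=\sum_g a_g^2c_g^2/\rho_g-(a'c)^2\le A^2\|c\|^2 .$$
This is the variance of $v_Dc_D$, the inverse probability weighted estimate of $a'c$ from one assignment.

## 3 Linear and Monotone Regression Adjustment

### 3.1 *Separate Regression Adjustment (SRA)*

Let $L(X)$ stack the linear projections of the $Y(g)$ on $(1,X)$, and let $U=y-L(X)$. NW show that, for fixed $G$ and $K$, the asymptotic variance of the SRA estimator of $\tau$ is
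$$V(a)=\operatorname{Var}[a'L(X)]+\sum_g\frac{a_g^2\,\mathbb E[U_g^2]}{\rho_g}=\operatorname{Var}(a'y)+\mathbb E\|TU\|^2. \tag{1}$$
The second equality uses the orthogonality of $U$ and $L(X)$. The quantity $V(a)$ is defined for every $G$ and $K$, and it is our benchmark. By Theorems 1 and 2 of NW, it is at most the asymptotic variance of either subsample means or linear pooled RA.

### 3.2 *Monotone Regression Adjustment (MRA)*

Let $H$ be the $N\times N$ orthogonal projection on the constant and the covariates in the full sample, and let $h_i=H_{ii}$. If all potential outcomes were observed, unit $i$ would have fitted values $\ell_i=\sum_jH_{ij}y_j$. A feasible version that does not use $D_i$ is
$$\hat\ell_i=\sum_{j\ne i}H_{ij}\tilde y_j,\qquad \tilde y_{jg}=W_{jg}Y_j/\rho_g .$$
It is defined even at levels that nobody receives. We replace it by the nearest monotone curve,
$$m_i\in\arg\min_{c\in\mathcal C}\|T(\hat\ell_i-c)\|, \tag{2}$$
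and estimate $\tau$ by
$$\hat\tau=\frac1N\sum_{i=1}^N\big[a'm_i+v_{D_i}(Y_i-m_{iD_i})\big]. \tag{3}$$
The estimator depends on $m_i$ only through $Tm_i$, which is unique.

To compute (2), note that $\|Tc\|^2=\min_s\sum_g\rho_g(v_gc_g-s)^2$. For each $s$, the minimization over $c$ is a weighted pool-adjacent-violators fit truncated to $[0,1]$. What remains is a convex search over the scalar $s$.

### 3.3 *Block Regression Adjustment (BRA)*

The metric in (2) depends on $a$. To estimate the whole vector $\mu$, we instead share slopes among neighboring levels. Let $J=\lceil\eta^{-1/2}\rceil$. Moving from left to right, add levels to the current block while its probability stays at most $1/J$, and otherwise start a new block. Each block is then a single level or has probability at most $1/J$. Two adjacent blocks have total probability above $1/J$, so there are at most $2J$ blocks.

Let $P$ replace a vector by its $\rho$-weighted block averages. With $m_i=P\hat\ell_i$, define
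$$\hat\mu_g=\frac1N\sum_{i=1}^N\big[m_{ig}+W_{ig}(Y_i-m_{ig})/\rho_g\big].$$
Then $a'\hat\mu$ has the form (3) for every $a$.

## 4 Comparing the Variances

### 4.1 *Comparing MRA to SRA*

**Theorem 1 (Efficiency of MRA relative to SRA).** *Under Assumptions 1 and 2, the MRA estimator is unbiased for $\tau$, and*
$$N\operatorname{Var}(\hat\tau)\le V(a)-\Gamma_N+CA^2\min\{G\eta,\ \eta^{2/3}\},$$
*where $C$ is an absolute constant and*
$$\Gamma_N=\mathbb E\Big[\frac1N\sum_i\min_{c\in\mathcal C}\|T(\ell_i-c)\|^2\Big]\ge0 .$$

To see where the rate comes from, think of $\hat\ell_i$ as a curve estimated from $1/h_i$ observations. A monotone curve can then be fitted with squared error of order $h_i^{2/3}$, however many levels it has, and the leverages average at most $\eta$. The curve $\ell_i$ need not be monotone. But the adjustment is judged by its distance from $y_i$, which is monotone, so moving $\ell_i$ toward $\mathcal C$ can only help. The term $\Gamma_N$ records this gain, which survives in the usual asymptotics.

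**Corollary 1 (Strict improvement).** *Fix the population, $G$, and $K$, and let $\operatorname{Var}(X)$ be nonsingular. Under Assumptions 1 and 2,*
$$\limsup_{N\to\infty}N\operatorname{Var}(\hat\tau)\le V(a)-\mathbb E\Big[\min_{c\in\mathcal C}\|T(L(X)-c)\|^2\Big].$$

Thus MRA is a nonlinear adjustment that is asymptotically no worse than linear SRA under arbitrary misspecification. When $a$ is proportional to $\rho$, it is strictly better whenever the linear projections cross with positive probability.

### 4.2 *Comparing BRA to SRA*

**Theorem 2 (Efficiency for the vector of PO means).** *Under Assumptions 1 and 2, $\hat\mu$ is unbiased for $\mu$, and for every $a$,*
$$N\,a'\operatorname{Var}(\hat\mu)\,a\le V(a)+12A^2\eta^{1/2}.$$

A single vector of estimates therefore reaches the SRA benchmark for all targets with bounded $A$ once $K/N\to0$. The next section shows that the faster rate in Theorem 1 is the best possible.

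## 5 Minimax Efficiency Bound

Let $a_g=\rho_g=1/G$, so that $A=1$, and let $X$ indicate membership in one of $p$ equally likely strata. Let $\mathcal P$ be the set of such populations with binary potential outcomes. Let $\mathcal P_{\rm mon}\subset\mathcal P$ be those that satisfy Assumption 2.

**Theorem 3 (The cost of separate slopes).** *There are absolute constants $c_0,C_0>0$ such that, under Assumption 1, every estimator $\tilde\tau$ satisfies*
$$\sup_{\mathcal P_{\rm mon}}\big\{N\,\mathbb E(\tilde\tau-\tau)^2-V(a)\big\}\ge c_0\min\{G\eta,\eta^{2/3}\}-C_0/N,$$
$$\sup_{\mathcal P}\big\{N\,\mathbb E(\tilde\tau-\tau)^2-V(a)\big\}\ge c_0\min\{G\eta,1\}-C_0/N.$$
*If $\tilde\tau$ is unbiased on the class in question, the term $C_0/N$ can be dropped.*

Theorems 1 and 3 determine the minimax cost of unbiased estimation under monotone response, up to constants, for all $N$, $K$, and $G$. Allowing bias does not change its order once $N\min\{G\eta,\eta^{2/3}\}$ exceeds an absolute constant. The lower bound already holds for strata, so no configuration of $K$ covariates is harder, in order of magnitude, than $K+1$ strata.

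The second inequality shows what monotonicity buys, and it is also sharp. Replacing $\mathcal C$ by $[0,1]^G$ in the proof of Theorem 1 gives the rate $G\eta$, while $N^{-1}\sum_iY_i$ has excess variance at most one. As $N\to\infty$, the SRA benchmark is therefore uniformly attainable if and only if $K/N\to0$ with monotone response, and if and only if $G(K+1)/N\to0$ without it.

## 6 Application to Willingness to Pay

Let $0=b_0<b_1<\dots<b_G$ be the bids and let $Y(g)=1\{\mathrm{WTP}\ge b_g\}$, with $\mathrm{WTP}\geq 0$. Assumption 2 holds by construction. The lower bound on mean WTP is $\tau=\sum_g(b_g-b_{g-1})\mu_g$. If WTP does not exceed $b_G$, then $\tau$ is within the largest bid gap of the mean. Making this gap negligible relative to sampling error calls for $G$ much larger than $\sqrt N$.

Suppose the bids are equally spaced on $(0,1]$ and equally likely, so that $a=\rho$. Linear pooled RA is of no help in this design. Its residuals sum to zero, so its estimates $\check\mu_g$ satisfy $\sum_g(N_g/N)(\check\mu_g-\bar Y_g)=0$, where $N_g$ and $\bar Y_g$ are the subsample sizes and means. For fixed $G$ and $K$, this gives $\rho'\check\mu-\sum_g\rho_g\bar Y_g=O_p(1/N)$. The whole gain from linear adjustment comes from letting the slopes differ.

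That gain can be large. Let WTP be uniform on $[0,1]$, and let $X$ reveal which of $p$ equal intervals contains it. As $G\to\infty$, the asymptotic variance for subsample means and pooled RA tends to $1/6$, whereas
$$V(a)\to\frac1{6p}+\frac{1-p^{-2}}{12}.$$
For large $p$ this is about half as large. By Theorem 1, MRA secures the gain whenever $p=o(N)$, even if nearly every respondent receives a different bid.

## 7 Conclusion

When responses are monotone in the treatment, the number of levels need not force a researcher to pool slopes. The cost of separate slopes is of order $\min\{G\eta,\eta^{2/3}\}$, and it is attained by making each unit's fitted curve monotone.

Some questions remain. Our optimal estimator is tailored to one target, and for a single vector serving all targets we leave a gap between $\eta^{2/3}$ and $\eta^{1/2}$. We have not optimized the constants, which are large, and we have not treated standard errors or numerical performance.

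## A Proofs

By homogeneity we take $A=1$. Then $\|Tc\|\le\|c\|$ for all $c$, and $\|Tc\|\le1$ when $c\in[-1,1]^G$. Let $\mathcal F$ be generated by $\{(X_i,y_i)\}_{i\le N}$, and write $E$ for expectation given $\mathcal F$. Put
$$u_i=y_i-\ell_i,\qquad z_i=\sum_{j\ne i}H_{ij}(\tilde y_j-y_j),\qquad\text{so that}\qquad \hat\ell_i=\ell_i-h_iy_i+z_i .$$
We use repeatedly that $Ez_i=0$, $\sum_jH_{ij}^2=h_i\le1$, and $\sum_ih_i\le p$.

**Lemma 1.** *Suppose that, given $\mathcal F$, each $m_i$ depends only on $(D_j)_{j\ne i}$. Let $m_i^{(j)}$ be its value when $D_j$ is replaced by an independent copy. Then (3) is unbiased and $N\operatorname{Var}(\hat\tau)\le V(a)+\mathbb E[\mathcal R]/N$, where*
$$\mathcal R=\sum_i\Big\{E\|T(y_i-m_i)\|^2-\|Tu_i\|^2+\tfrac12\sum_{j\ne i}E\|T(m_i-m_i^{(j)})\|^2\Big\}.$$

*Proof.* Let $\psi_i=(T(y_i-m_i))_{D_i}$, and let $E_j$ integrate out $D_j$. Then $\hat\tau=N^{-1}\sum_i(a'y_i+\psi_i)$ and $E_i\psi_i=0$. This gives unbiasedness and
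$$N\operatorname{Var}(\hat\tau)=\operatorname{Var}(a'y)+N^{-1}\mathbb E\Big(\sum_i\psi_i\Big)^2 .$$
We have $E\psi_i^2=E\|T(y_i-m_i)\|^2$. For $i\ne j$, the identities $E_i\psi_i=E_j\psi_j=0$ imply
$$E\psi_i\psi_j=E(\psi_i-E_j\psi_i)(\psi_j-E_i\psi_j).$$
The cross terms therefore sum to at most
$$\sum_{i\ne j}E(\psi_i-E_j\psi_i)^2=\tfrac12\sum_{i\ne j}E\|T(m_i-m_i^{(j)})\|^2 .$$
Finally, each coordinate of $Tu_i$ is the least squares residual of that coordinate of $Ty_i$. Hence $\sum_i\|Tu_i\|^2\le\sum_i\|TU_i\|^2$, and (1) completes the proof. ∎

For the next two lemmas, fix $i$ and write $z=z_i$ and $h=h_i$. Define
$$\omega_g=\rho_gv_g^2,\qquad Z_g=\omega_gz_g=\sum_{j\ne i}H_{ij}v_g^2Y_j(g)(W_{jg}-\rho_g).$$

**Lemma 2.** *For $\mathcal F$-measurable $\bar c\in\mathcal C$ and $\lambda>0$, the nonnegative variable*
$$\Xi=\sup_{c\in\mathcal C}\sum_g\big\{Z_g(c_g-\bar c_g)-\lambda\omega_g|c_g-\bar c_g|\big\}$$
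*satisfies $E\Xi\le12h/\lambda$.*

*Proof.* Fix nested sets of levels $\emptyset=I_0\subset I_1\subset\cdots$, and define the convex function $F(x)=\max_k\sum_{g\in I_k}(x_g-\lambda\omega_g)$. We first show that
$$EF(\pm Z)\le6h/\lambda. \tag{A.1}$$

Let $e_g$ be the $g$th unit vector and let $\sigma_j$ be independent fair signs. Symmetrization gives
$$EF(\pm Z)\le EF\Big(2\sum_{j\neq i}H_{ij}\sigma_jv_{D_j}^2Y_je_{D_j}\Big).$$
Given the signs and assignments, draw independently $\sigma_j'\in\{-1,1\}$ with mean $\sigma_jY_j$, and $B_j\in\{0,1\}$ with mean $v_{D_j}^2$. The vectors $\chi_j=\sigma_j'B_je_{D_j}$ are i.i.d. They equal each of $\pm e_g$ with probability $\omega_g/2$ and are zero otherwise. By Jensen's inequality, the last display is at most $EF(2\sum_jH_{ij}\chi_j)$.

Next let $\chi_{j1}=\chi_j,\chi_{j2},\dots$ be i.i.d., and let $n_j$ be independent Poisson variables with mean one. The conditional mean of $\sum_{l\le n_j}\chi_{jl}$ given $\chi_j$ is $(1-e^{-1})\chi_j$. With $\kappa=2/(1-e^{-1})$, a second use of Jensen's inequality gives
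$$EF(\pm Z)\le EF\Big(\kappa\sum_{j\neq i}H_{ij}\sum_{l\le n_j}\chi_{jl}\Big).$$
The vector on the right has independent coordinates. Its $g$th coordinate is distributed as $M(\omega_g)$, where $M$ is the compound Poisson process that, for each $j\neq i$, jumps by each of $\pm\kappa H_{ij}$ at rate $1/2$. The right side is therefore at most $E\sup_{s\ge0}\{M(s)-\lambda s\}$.

Kingman's (1962) inequality states that a random walk started at zero, with i.i.d. steps of mean $-\alpha<0$ and variance $\varsigma^2$, has expected supremum at most $\varsigma^2/(2\alpha)$. The process $M$ has mean zero and variance at most $\kappa^2h$ per unit time. Applying the inequality on dyadic time grids and passing to the limit gives the bound $\kappa^2h/(2\lambda)\le6h/\lambda$. This proves (A.1).

For $t\in(0,1)$, the sets $\{g:c_g>t\}$ and $\{g:\bar c_g>t\}$ are initial segments of $\{1,\dots,G\}$. Let $\bar k(t)$ be the size of the second. Both $c_g-\bar c_g$ and its absolute value are integrals over $t$ of the corresponding differences of indicators. Consequently,
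$$\Xi\le\int_0^1\Big\{\max_{k\ge\bar k(t)}\sum_{\bar k(t)<g\le k}(Z_g-\lambda\omega_g)+\max_{k\le\bar k(t)}\sum_{k<g\le\bar k(t)}(-Z_g-\lambda\omega_g)\Big\}dt .$$
Apply (A.1) to each maximum. ∎

We use two standard properties of the projection $\Pi$ onto the closed convex set $T\mathcal C$. For all $x,x'$ and all $k\in T\mathcal C$,
$$\|\Pi x-k\|^2\le\langle x-k,\Pi x-k\rangle,\qquad \|\Pi x-\Pi x'\|^2\le\langle x-x',\Pi x-\Pi x'\rangle. \tag{A.2}$$

**Lemma 3.** *For $m_i$ defined by (2), the quantity $d_i=E\langle Tz_i,Tm_i\rangle$ satisfies*
$$0\le d_i\le\min\{Gh_i,\ 530\,h_i^{2/3}\}.$$

*Proof.* Write $d=d_i$. Choose $m_0\in\mathcal C$ with $Tm_0=\Pi(TE\hat\ell_i)$, and let $R=\|T(m_i-m_0)\|$. Since $Ez=0$, (A.2) gives
$$ER^2\le E\langle Tz,T(m_i-m_0)\rangle=d\le E\|Tz\|^2\le\sum_{j\ne i}H_{ij}^2E\|\tilde y_j\|^2\le Gh .$$
It remains to prove the bound $530h^{2/3}$. The difficulty is that $\|T\cdot\|$ does not control $a'c$, so we first remove that direction.

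For $r>0$, define
$$\mathcal C_r=\{c\in\mathcal C:\|T(c-m_0)\|\le r\},\qquad S_r=\sup_{c\in\mathcal C_r}\langle Tz,T(c-m_0)\rangle .$$
Let $c^+$ and $c^-$ maximize and minimize $a'c$ on the compact convex set $\mathcal C_r$. Put $c^\alpha=\alpha c^++(1-\alpha)c^-$ and $\bar c=c^{1/2}$.

Given $c\in\mathcal C_r$, choose $\alpha\in[0,1]$ with $a'c^\alpha=a'c$, and set $c^*=(c+c^{1-\alpha})/2\in\mathcal C$. Then $c^*-\bar c=(c-c^\alpha)/2$ and $a'(c^*-\bar c)=0$. Thus $T$ acts on $c^*-\bar c$ as multiplication by $v$, and
$$\sum_g\omega_g|c^*_g-\bar c_g|\le\|T(c^*-\bar c)\|\le r .$$
With $\Xi$ as in Lemma 2, it follows that
$$\langle Tz,T(c-c^\alpha)\rangle=2\sum_gZ_g(c_g^*-\bar c_g)\le2\lambda r+2\Xi .$$
Therefore $S_r\le Q+2\lambda r+2\Xi$, where $Q=\max_\pm|\langle Tz,T(c^\pm-m_0)\rangle|$.

For a fixed vector $b$, the variable $\langle Tz,Tb\rangle$ is the centered version of $\sum_{j\ne i}H_{ij}v_{D_j}Y_j(Tb)_{D_j}$, so its variance is at most $h\|Tb\|^2$. Hence $EQ^2\le2h\min(r,1)^2\le2hr$. For any event $\mathcal E$ of conditional probability at most $q$, the choice $\lambda=\sqrt{12h/(rq)}$ now gives
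$$E[S_r1_{\mathcal E}]\le\sqrt{2hrq}+2\lambda rq+24h/\lambda\le16\sqrt{hrq}.$$

Suppose $d>0$, and let $r_k=2^k\sqrt d$. Partition the sample space into $\mathcal E_0=\{R\le r_0\}$ and $\mathcal E_k=\{r_{k-1}<R\le r_k\}$, $k\ge1$. By Markov's inequality, $\mathcal E_k$ has conditional probability at most $4^{1-k}$. Then
$$d\le\sum_{k\ge0}E[S_{r_k}1_{\mathcal E_k}]\le32\,h^{1/2}d^{1/4}\sum_{k\ge0}2^{-k/2}\le110\,h^{1/2}d^{1/4}.$$
Hence $d\le530h^{2/3}$. ∎

**Proof of Theorem 1.** We bound $\mathcal R$ in Lemma 1. Since $y_i\in\mathcal C$, the first inequality in (A.2) gives
$$\|T(m_i-y_i)\|^2\le2\langle T(\hat\ell_i-y_i),T(m_i-y_i)\rangle-\|T(m_i-y_i)\|^2 .$$
Substituting $\hat\ell_i=\ell_i-h_iy_i+z_i$, the right side equals
$$\|Tu_i\|^2-\|T(\ell_i-m_i)\|^2-2h_i\langle Ty_i,T(m_i-y_i)\rangle+2\langle Tz_i,T(m_i-y_i)\rangle .$$
Taking expectations,
$$E\|T(y_i-m_i)\|^2-\|Tu_i\|^2\le-\min_{c\in\mathcal C}\|T(\ell_i-c)\|^2+2h_i+2d_i .$$

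Let $\tilde y_j^*$ be the value of $\tilde y_j$ under the independent copy of $D_j$. By the second inequality in (A.2),
$$\tfrac12E\|T(m_i-m_i^{(j)})\|^2\le\tfrac12H_{ij}E\langle T(\tilde y_j-\tilde y_j^*),T(m_i-m_i^{(j)})\rangle=H_{ij}E\langle T(\tilde y_j-y_j),Tm_i\rangle .$$
The equality holds because the two copies are exchangeable and $\tilde y_j^*$ is independent of $m_i$ given $\mathcal F$. The right side sums over $j\ne i$ to $d_i$. Therefore
$$\mathbb E[\mathcal R]/N\le-\Gamma_N+\mathbb E\Big[N^{-1}\sum_i(2h_i+3d_i)\Big].$$
By concavity, $N^{-1}\sum_ih_i^{2/3}\le\eta^{2/3}$. Lemma 3 and $\eta\le\min\{G\eta,\eta^{2/3}\}$ finish the proof. ∎

**Proof of Corollary 1.** The least squares coefficients of $y$ on $(1,X)$ are strongly consistent, so $N^{-1}\sum_i\|\ell_i-L(X_i)\|^2\to0$ almost surely. Distance to $T\mathcal C$ is Lipschitz. The average inside $\Gamma_N$ therefore converges almost surely to $\mathbb E\min_{c\in\mathcal C}\|T(L(X)-c)\|^2$. Apply Fatou's lemma and Theorem 1. ∎

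**Proof of Theorem 2.** Write $y_i-m_i=u_i+q_i-Pz_i$, where $q_i=(I-P)\ell_i+h_iPy_i$. Since $m_i$ is linear in the independent vectors $\tilde y_j$, the last sum in the braces of Lemma 1, including its factor $1/2$, equals $E\|TPz_i\|^2$. Thus
$$\mathcal R=2\sum_i\langle Tu_i,Tq_i\rangle+\sum_i\|Tq_i\|^2+2\sum_iE\|TPz_i\|^2 .$$

The normal equations give $\sum_i\langle Tu_i,T(I-P)\ell_i\rangle=0$. Since $\sum_i\|u_i\|^2\le N$, the first term is at most $2\sum_ih_i\|u_i\|\le2\sqrt{pN}$.

The oscillations of $y_i$ within blocks sum to at most one, and every block with several levels has probability at most $1/J$. Hence $\|(I-P)y_i\|^2\le1/(4J)$. As $P$ and $H$ are orthogonal projections, the second term is at most
$$\sum_i\|(I-P)\ell_i\|^2+\sum_ih_i^2\le\sum_i\|(I-P)y_i\|^2+p\le N/(4J)+p .$$

Finally, $E\|P\tilde y_j\|^2$ is at most the number of blocks, so the third term is at most $4Jp$. Altogether,
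$$\mathcal R/N\le2\sqrt\eta+1/(4J)+\eta+4J\eta\le12\sqrt\eta .$$
Lemma 1 gives the result. ∎

**Proof of Theorem 3.** We use the van Trees argument (Gill and Levit, 1995), with a direction of differentiation that depends on the realized imbalances.

*Construction.* For $\mathcal P_{\rm mon}$, set $\nu=1$ and $J=\min\{\lfloor G/2\rfloor,\lfloor\eta^{-1/3}\rfloor\}$. For $\mathcal P$, set $\nu=0$ and $J=\lfloor G/2\rfloor$. Let $r=1/80$ and $\varepsilon^2=r^2\min\{J\eta,1\}$.

Divide the levels into $2J$ consecutive blocks of size $b=\lfloor G/(2J)\rfloor\ge G/(4J)$, followed by a possibly empty block $2J+1$. For stratum $x$ and a level $g$ in block $l$, define
$$f_g(x)=\Lambda\big(t-2\nu\varepsilon l+(-1)^l\theta_{x,\lceil l/2\rceil}\big).$$
Here $\Lambda$ is the logistic function, $|t|\le r$, $|\theta_{xj}|\le\varepsilon$ for $j\le J$, and $\theta_{x,J+1}=0$. Let $Y(g)=1\{\zeta\le f_g(X)\}$, with $\zeta$ uniform on $[0,1]$ and independent of $X$.

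When $\nu=1$, the function $f_g(x)$ is nonincreasing in $g$, so Assumption 2 holds, and $\varepsilon J\le r$. In both cases the argument of $\Lambda$ is at most $8r=0.1$ in absolute value. Hence $w_g(x)=f_g(x)(1-f_g(x))\in[0.249,0.25]$.

Give the parameters independent priors with density $s^{-1}\cos^2(\pi u/(2s))$ on $[-s,s]$, where $s=r$ for $t$ and $s=\varepsilon$ for each $\theta_{xj}$. This density vanishes at the endpoints and has Fisher information $\pi^2/s^2$. From now on, $\mathbb E$ also averages over the prior. Let $\bar w=\mathbb E[w_D(X)]$.

*The benchmark.* The linear model is saturated, so (1) gives
$$\mathbb E\,V(a)=\bar w+\mathbb E\operatorname{Var}_X[\bar f(X)],\qquad \bar f=G^{-1}\sum_gf_g .$$
Each $\theta_{xj}$ enters two blocks of equal size with opposite signs, so $|\partial\bar f(x)/\partial\theta_{xj}|\le0.001/(2J)$. At $\theta=0$, the value $\bar f(x)$ does not depend on $x$. Therefore
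$$\mathbb E\,V(a)\le\bar w+10^{-6}\varepsilon^2. \tag{A.3}$$

*The score.* Let $n^+_{xj}$ and $n^-_{xj}$ count the units of stratum $x$ assigned to blocks $2j$ and $2j-1$. Put $\delta_{xj}=n^+_{xj}-n^-_{xj}$ and $\bar n=2bN/(Gp)$, so that $N/2\le Jp\bar n\le N$. The counts are independent of the parameters. Given $n^++n^-$, the variable $\delta$ is a sum of that many fair signs. Hence
$$\mathbb E\delta=0,\quad\mathbb E\delta^2=\bar n,\quad\mathbb E[\delta n^\pm]=\pm\bar n/2,\quad\mathbb E[\delta^2(n^++n^-)]\le\bar n(\bar n+1).$$

Set $\gamma=\varepsilon^2/40$ and
$$\partial=\frac{\partial}{\partial t}-\gamma\sum_{x,\,j\le J}\delta_{xj}\frac{\partial}{\partial\theta_{xj}} .$$
Let $S$ be $\partial$ applied to the logarithm of the prior density times the likelihood of the outcomes given $(X_i,D_i)_{i\le N}$. Integrating by parts given $(X_i,D_i)_{i\le N}$, and then using $\mathbb E\delta=0$, yields
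$$\mathbb E[(\tilde\tau-\tau)S]=\mathbb E[\partial\tau]=\bar w. \tag{A.4}$$

The likelihood part of $S$ is $\sum_ik_i(Y_i-f_{D_i}(X_i))$, where $k_i=1\mp\gamma\delta_{xj}$ for a unit counted in $n^\pm_{xj}$, and $k_i=1$ in block $2J+1$. It is uncorrelated with the prior part. The moments above give
$$\begin{aligned}\mathbb ES^2&=\mathbb E\sum_ik_i^2w_{D_i}(X_i)+\frac{\pi^2}{r^2}+\gamma^2\frac{\pi^2}{\varepsilon^2}Jp\bar n\\&\le N\bar w+\frac{\pi^2}{r^2}-Jp\bar n\Big\{0.498\gamma-\gamma^2\Big(\frac{\bar n+1}4+\frac{\pi^2}{\varepsilon^2}\Big)\Big\}.\end{aligned}$$
Both $\bar n$ and $1$ are at most $r^2/\varepsilon^2$. The expression in parentheses is thus at most $10/\varepsilon^2$, and the expression in braces is at least $0.006\varepsilon^2$. Consequently,
$$\mathbb ES^2\le N\bar w+\pi^2/r^2-0.003N\varepsilon^2. \tag{A.5}$$

*Conclusion.* Expanding $\mathbb E(\tilde\tau-\tau-S/N)^2\ge0$ and using (A.3)–(A.5),
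$$N\,\mathbb E(\tilde\tau-\tau)^2-\mathbb E\,V(a)\ge2\bar w-\mathbb ES^2/N-\mathbb E\,V(a)\ge0.002\,\varepsilon^2-\frac{\pi^2}{r^2N}.$$
For $\mathcal P_{\rm mon}$ we have $\varepsilon^2\ge(r^2/3)\min\{G\eta,\eta^{2/3}\}$, and for $\mathcal P$ we have $\varepsilon^2\ge(r^2/3)\min\{G\eta,1\}$. A supremum is at least a prior average, which proves both inequalities.

If $\tilde\tau$ is unbiased, fix $t=0$ and omit its prior score from $S$. The $t$ component of (A.4) then follows by differentiating the unbiasedness identity in $t$. The other components are unchanged, and the term $\pi^2/r^2$ disappears from (A.5). ∎
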